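# Solving Markov Decision Processes with Randomly Attacked Backups: The Logarithmic Cost of Reliability Is Additive

Claude

*Autonomous unpublished manuscript*

***Abstract*— When the Bellman backups of a Markov decision process (MDP) are computed on untrusted servers, the standard protection is to repeat each backup and take a vote. This multiplies the cost by a logarithm of the problem size. We show that this factor can be removed. In our model the agent's own memory is reliable, and each backup is exact with probability at least $p>1/2$ given the past. Otherwise an adversary replaces it by an arbitrary number. For a discounted MDP with $S$ states, $A$ actions, effective horizon $H$ and values bounded by $M$, we compute the optimal value function to accuracy $\epsilon$, with confidence $1-\delta$, from $O\big((2p-1)^{-2}SA\,(H\log(M/\epsilon)+\log(S/\delta))\big)$ backups in expectation. For fixed $p$, this is the usual bound for value iteration without attacks plus an additive term. That term is necessary for finding a near-optimal policy when $S$ is large. For policy evaluation, we obtain the same additive form for the number of parallel rounds. Contraction alone cannot give these results: for sufficiently large robust MDPs whose max-min step is computed by the servers, we prove that the multiplicative logarithm is unavoidable. For $p\le1/2$, exponentially many backups are needed even against attacks that expand the error by a factor of at most three.**

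***Index Terms*— Adversarial Reinforcement Learning; Markov Decision Process; Fault-tolerant Computation; Query Complexity.**

## I. Introduction and Related Work

Dynamic programming for a large MDP consists of many small backups, which can be spread over many servers. A compromised server may return a wrong number, and the maximization in the Bellman operator may then pass that number to every other state. A basic question is how much extra computation is needed to obtain the right answer anyway.

Yekkehkhany, Feng, and Lavaei [1] studied such attacks on modified policy iteration, and [2] treats value iteration. In [1], an evaluation step contracts the error by the discount factor $q$ with probability $p$, and otherwise may expand it by a factor $Q$. The unprotected method is shown to succeed if $p\log q+(1-p)\log Q<0$ and enough evaluation steps are taken. Here $p$ is the probability that the entire vector is computed correctly. If the $S$ states are attacked independently, the condition forces the attack probability of one backup below $\log(1/q)/(S\log Q)$. This vanishes as the system or the horizon grows.

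A constant attack probability can be handled by repetition and voting, as in von Neumann's work on unreliable components [3]. Making every vote correct costs a logarithmic factor, and whether that factor is needed depends on the problem. It can be avoided for searching, sorting and maximum finding [4], and for several geometric problems [5]. It is necessary for parity and majority [4], and for graph connectivity and all Boolean functions of linear total influence [6]. On networks with noisy links, general protocols can be simulated with an overhead logarithmic in the degree [7], and a constant overhead is impossible in general [8].

For fixed-point iterations, [9] and [10] reject updates that violate bounds derived from the convergence theory, while [11] studies stale updates in asynchronous value iteration. Coded computation protects matrix-vector products against erasures [12] and Byzantine workers [13], but requires the data to be encoded in advance. Robust Q-learning [14] addresses corrupted reward samples. We know of no earlier method that solves general MDPs from uncoded, adversarially corrupted backups at the rate of value iteration without the logarithmic factor.

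In this paper, we give such a method and identify where the factor does remain necessary.

- Theorem 1 solves any finite discounted MDP, for any attack probability below $1/2$, with a constant-factor overhead and an additive logarithmic term. The attacks may be unbounded, and no backup is trusted.
- Theorem 2 gives a bound of the same form on the number of parallel rounds for policy evaluation, whatever the degree of the transition graph.
- Theorem 3 shows that the multiplicative logarithm is necessary for sufficiently large robust MDPs when the servers evaluate the robust Bellman operator.
- Theorem 4 shows that the additive term (for large $S$) and the threshold $1/2$ cannot be removed.

Our methods accept wrong values at a constant rate. The first confirms each update a number of times proportional to the change that it claims, so a large error requires many successful attacks. It also moves all values in one direction for about $1/(1-q)$ sweeps at a time, so the cost of the confirmations telescopes. Monotone iterates and error-halving epochs appear in variance-reduced value iteration [15]. The second method combines two-sided iterates, as in interval iteration [16], with clipping around the previous iterate, as in Byzantine-robust optimization [17].

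The paper is organized as follows. Section II gives the preliminaries. Section III introduces the attack model and analyzes the two methods. Section IV presents the worst-case examples, and Section V concludes.

## II. Problem Statement and Preliminaries

Consider an MDP with $S$ states, $A$ actions, rewards $|r_a(s)|\le R$, transition matrices $P_a$ and discount factor $q\in(0,1)$. Let $H=1/(1-q)$. We write $\|\cdot\|$ for the infinity norm, and logarithms are natural unless a base is shown. Define

$$G(s,a,V)=r_a(s)+q(P_aV)(s),\qquad (\mathcal TV)(s)=\max_a G(s,a,V).$$

For a policy $\mu$, let $(\mathcal B^\mu V)(s)=G(s,\mu(s),V)$. The operators $\mathcal T$ and $\mathcal B^\mu$ are $q$-contractions with fixed points $V^*$ and $V^\mu$, and some policy $\mu^*$ has $V^{\mu^*}=V^*$ [18]. If $\|V-V^*\|\le\epsilon$, then any policy $\mu$ that is greedy for $V$ satisfies $\|V^\mu-V^*\|\le2H\epsilon$ [19].

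We call an evaluation of $G(s,a,V)$ an *action backup* and an evaluation of $(\mathcal TV)(s)$ a *state backup*. Let $M>0$ be a known bound on the norm of the fixed point being computed. One may always take $M=RH$. Without attacks, value iteration reaches accuracy $\epsilon\le M/2$ in $O(SAH\log(M/\epsilon))$ action backups.

We also consider robust MDPs with finite uncertainty sets [20], in which nature replies to the action $a$ with a choice $b$:

$$(\mathcal TV)(s)=\max_a\min_b\big(r_{ab}(s)+q(P_{ab}V)(s)\big).\tag{1}$$

We let $D$ bound the number of pairs $(a,b)$ at a state.

The following notion treats overestimates and underestimates separately. An operator $\mathcal T$ with fixed point $V^*$ has *branching* $(D_+,D_-)$ if, for each sign $\sigma$ and state $s$, there is a set $\mathcal N_{\sigma,s}$ of at most $D_\sigma$ probability vectors such that

$$\sigma(\mathcal TV-V^*)(s)\le q\max_{\nu\in\mathcal N_{\sigma,s}}\nu^\top\big(\sigma(V-V^*)\big)\quad\text{for all }V.$$

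A robust MDP has branching $(D,D)$, because a max-min is monotone and commutes with adding a constant. An MDP has branching $(A,1)$, because

$$qP_{\mu^*}(V-V^*)\le\mathcal TV-V^*\le q\max_aP_a(V-V^*).$$

Write $e^\sigma(V)=\max\{\sigma(V-V^*),0\}$, taken element-wise. For $m\ge1$, Jensen's inequality gives

$$e^\sigma(\mathcal TV)(s)^m\le q^m\sum_{\nu\in\mathcal N_{\sigma,s}}\sum_{s'}\nu(s')\,e^\sigma(V)(s')^m.\tag{2}$$

## III. Adversarial Attack Model and Analysis of Two Protected Methods

The agent knows $p$, $q$, $M$ and the sizes of the state and action sets. It accesses rewards and transitions only by requesting backups. Its own memory and arithmetic are reliable.

Computation proceeds in rounds, with at most one request per state in each round. Conditioned on all earlier rounds, each request is *clean* with probability at least $p$. A clean request is answered exactly. Any other request is answered with a real number chosen by an adversary who knows the MDP, the algorithm and the history.

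Attacks within a round may be arbitrarily dependent. The model therefore includes both independent attacks on the servers and the attacks of [1] on an entire vector. We count every request, including repetitions.

In this section, $\eta=2p-1>0$. By the Azuma–Hoeffding inequality, the median of an odd number $n$ of repetitions of a request is wrong with conditional probability at most $e^{-n\eta^2/2}$. For $\beta\le1/2$, a *$\beta$-reading* is such a median with error probability at most $\beta$. It takes $O(\eta^{-2}\log(1/\beta))$ requests.

We also use the following fact. Suppose that estimates of a number $y$ are obtained one after another, possibly up to a random stopping time, and that each exceeds $y$ with conditional probability at most $\beta$. Then, for odd $k$,

$$\mathbb P\{k\text{ estimates are obtained and their median exceeds }y\}\le(4\beta)^{k/2}.\tag{3}$$

Indeed, some $(k+1)/2$ of the first $k$ estimates must exceed $y$, and there are at most $2^k$ such subsets. The same statement holds with "is below" or "differs from" in place of "exceeds".

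**Theorem 1:** Let $p>1/2$, $0<\epsilon\le M/2$ and $0<\delta\le1/2$. There is an absolute constant $C$ for which the following hold against every adversary.

(a) For MDPs, there is an algorithm that, with probability at least $1-\delta$, returns $\hat V$ with $\|\hat V-V^*\|\le\epsilon$ and a policy that is greedy for $\hat V$. Its expected number of action backups is at most

$$C\,\eta^{-2}SA\left(H\log\frac M\epsilon+\log\frac S\delta\right).\tag{4}$$

(b) For robust MDPs, there is an algorithm that returns such a $\hat V$ with probability at least $1-\delta$. Its expected number of state backups is at most

$$C\,\eta^{-2}S\left(H\log(2D)\log\frac M\epsilon+\log\frac S\delta\right).\tag{5}$$

Replacing $\epsilon$ by $\epsilon/(2H)$ in part (a) yields an $\epsilon$-optimal policy.

Both parts use one method, which we describe for an operator with branching $(D_+,D_-)$. A *probe* at $(s,V)$ is a procedure whose output $Y$ satisfies

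$$\mathbb P\big\{\sigma\big(Y-(\mathcal TV)(s)\big)>0\ \big|\ \text{past}\big\}\le(4D_\sigma)^{-8}\quad\text{for both signs }\sigma.\tag{6}$$

Let $\tau=\lceil4H\rceil$ and start from $V^0=0$. Epoch $j=0,1,\dots$ uses the parameters

$$M_j=2^{-j}M,\qquad\rho_j=M_j/(8\tau).$$

It takes $V^j$ to $V^{j+1}$ by $\tau$ *upward* sweeps followed by $\tau$ *downward* sweeps. In a sweep with current vector $V$, every state $s$ does the following.

- **Proposal:** Probe $(s,V)$ repeatedly. For odd $k$, let $Y_k$ be the median of the first $k$ outputs. Set $Z_k=\max\{V(s),Y_k\}$ in an upward sweep and $Z_k=\min\{V(s),Y_k\}$ in a downward sweep.
- **Acceptance:** Stop at the first odd $k$, denoted by $K$, for which $|Z_k-V(s)|\le k\rho_j$. Set $V'(s)=Z_K$.

The vector $V'$ replaces $V$ once all states have stopped. By (3) and the Borel–Cantelli lemma, only finitely many medians are wrong, so $K$ is finite almost surely.

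**Lemma 1:** Let $m_0=\tau(1+\log\min\{D_+,D_-\})$. For every state $s$, epoch $j$ and $\epsilon>0$,

$$\mathbb P\{|V^j(s)-V^*(s)|>\epsilon\}\le2(M_j/\epsilon)^{m_0}.\tag{7}$$

Moreover, each state makes at most $54\tau$ probes per epoch in expectation.

*Proof:* Fix a sign $\sigma$, and put $\ell=1+\log D_\sigma$ and $m=\ell\tau$. For a nonnegative random vector $f$, define

$$[f]_\sigma=\max_s\big(\mathbb E f(s)^m\big)^{1/m}.$$

The maximum is outside the expectation, which is why $S$ will not enter the recursion.

Consider a sweep of epoch $j$, and let $f=e^\sigma(V)$, $f'=e^\sigma(V')$ and $g=e^\sigma(\mathcal TV)$. Since $q^m\le e^{-m/H}\le e^{-4\ell}$ and $D_\sigma\le e^\ell$, inequality (2) gives

$$\mathbb E g(s)^m\le e^{-3\ell}[f]_\sigma^m.\tag{8}$$

For odd $k$, let $E_k$ be the event that $K\ge k$ and $\sigma(Y_k-(\mathcal TV)(s))>0$. By (3) and (6),

$$\mathbb P\{E_k\mid\text{history before the sweep}\}\le\big(2(4D_\sigma)^{-4}\big)^k\le e^{-4\ell k}.\tag{9}$$

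*Sweeps in direction $-\sigma$.* Here $f'(s)\le f(s)$ always, and $f'(s)\le g(s)$ unless some $E_k$ occurs. By (8) and (9),

$$\mathbb Ef'(s)^m\le\Big(e^{-3\ell}+\sum_{k\ge1}e^{-4\ell k}\Big)[f]_\sigma^m\le2e^{-3\ell}[f]_\sigma^m.$$

Since $(2e^{-3\ell})^{\tau/m}\le2e^{-3}<1/10$, a run of $\tau$ such sweeps satisfies

$$[f_{\rm end}]_\sigma\le[f_{\rm start}]_\sigma/10.\tag{10}$$

*Sweeps in direction $\sigma$.* Let $\phi=\max\{f,\tau\rho_j\}$, and define $\phi'$ from $f'$ in the same way. If $\sigma(Y_K-(\mathcal TV)(s))\le0$, then $\phi'(s)\le\max\{\phi(s),g(s)\}$. Otherwise $E_K$ occurs, and the acceptance rule gives

$$\phi'(s)\le\phi(s)+K\rho_j\le\phi(s)e^{K/\tau}.$$

In both cases,

$$\phi'(s)^m\le g(s)^m+\phi(s)^m\Big(1+\sum_ke^{\ell k}\mathbf 1_{E_k}\Big).$$

Taking expectations yields

$$[\phi']_\sigma^m\le\Big(e^{-3\ell}+1+\sum_{k\ge1}e^{-3\ell k}\Big)[\phi]_\sigma^m\le2[\phi]_\sigma^m.$$

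Since $2^{\tau/m}\le2$ and $f\le\phi\le f+M_j/8$, a run of $\tau$ such sweeps satisfies

$$[f_{\rm end}]_\sigma\le2\big([f_{\rm start}]_\sigma+M_j/8\big).\tag{11}$$

*One epoch.* We show by induction that $[e^\sigma(V^j)]_\sigma\le M_j$ for both signs. This holds for $j=0$. Let $U^j$ be the vector after the upward sweeps of epoch $j$. Then (10) and (11) give

$$\begin{aligned}
&[e^+(U^j)]_+\le\tfrac94M_j,&&[e^+(V^{j+1})]_+\le\tfrac9{40}M_j,\\
&[e^-(U^j)]_-\le\tfrac1{10}M_j,&&[e^-(V^{j+1})]_-\le\tfrac9{20}M_j.
\end{aligned}\tag{12}$$

Both bounds on the right are below $M_{j+1}$, which completes the induction. Since $m\ge m_0$ for either sign, Markov's inequality for the moment of order $m_0$ gives (7).

*Number of probes.* For one state and one sweep, let

$$W=\sum_{k\text{ odd}}k\,\mathbf 1\{K\ge k,\ Y_k\ne(\mathcal TV)(s)\}.$$

By (9), $\mathbb EW\le2\sum_kke^{-4k}<1$. We claim that

$$K\le2+W+|V'(s)-V(s)|/\rho_j.\tag{13}$$

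This is clear if $K=1$, or if one of $Y_{K-2}$ and $Y_K$ is wrong. Otherwise $Z_K=Z_{K-2}$. The state did not stop at $K-2$, so $|V'(s)-V(s)|>(K-2)\rho_j$, and (13) follows.

The value of $s$ is monotone in each half of the epoch. Its total movement during the epoch is therefore

$$2U^j(s)-V^j(s)-V^{j+1}(s)\le2e^+(U^j)(s)+e^-(V^j)(s)+e^-(V^{j+1})(s).$$

By (12), the expectation of the right side is at most $6M_j=48\tau\rho_j$. Summing (13) over the $2\tau$ sweeps gives at most $6\tau+48\tau$ probes in expectation. ■

For an MDP, condition (6) requires overestimates to have probability polynomially small in $A$, but allows underestimates with constant probability. This asymmetry permits a probe of cost linear in $A$. The next lemma is a one-sided variant of noisy maximum finding [4].

**Lemma 2:** Given $(s,V)$, let $a^\circ$ be the first maximizer of $G(s,\cdot,V)$. There is a procedure that uses $O(\eta^{-2}A)$ action backups in expectation and returns a pair $(\hat a,Y)$ with

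$$\mathbb P\{Y>(\mathcal TV)(s)\}\le(4A)^{-8},\qquad\mathbb P\big\{(\hat a,Y)\ne\big(a^\circ,(\mathcal TV)(s)\big)\big\}\le4^{-8}.$$

All three bounds hold conditionally on the past.

*Proof:* Use $\beta$-readings with $\beta=4^{-19}$, and begin with one reading of each action. The *score* of an action is the median of its readings. The *leader* is the first action of highest score. If the leader has $2A+1$ readings, return it with its score. Otherwise take two more readings of the leader and repeat.

For odd $k$, let $F_{a,k}$ be the event that $a$ receives $k$ readings and their median differs from $G(s,a,V)$. By (3), $\mathbb P\{F_{a,k}\}\le4^{-9k}$.

The returned score equals $G(s,\hat a,V)$ unless some $F_{a,2A+1}$ occurs. This has probability at most $A\,4^{-9(2A+1)}\le4^{-9}A^{-8}$, which proves the first bound. If in addition no $F_{a^\circ,k}$ occurs, then the final leader and $a^\circ$ both have correct scores, so they coincide. The second probability is thus at most $4^{-9}+2\cdot4^{-9}<4^{-8}$.

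Finally, suppose that an action $a\ne\hat a$ ends with $k_a\ge3$ readings. It was the leader just before its last two readings and was not the leader just after them. Its score therefore changed, so $F_{a,k_a-2}$ or $F_{a,k_a}$ occurred. Hence every $a\ne\hat a$ satisfies

$$k_a\le2+\sum_kk\mathbf 1_{F_{a,k}},$$

and the right side has expectation below $3$. The expected number of readings is at most $2A+1+3A$. ■

*Proof of Theorem 1:* Run

$$J=\big\lceil\log_2(M/\epsilon)+m_0^{-1}\log_2(4S/\delta)\big\rceil$$

epochs and set $\hat V=V^J$. By (7) and a union bound, $\|\hat V-V^*\|\le\epsilon$ with probability at least $1-\delta/2$. The expected number of probes is at most $54S\tau J$.

For (a), the branching is $(A,1)$, so $m_0=\tau$, and Lemma 2 supplies the probes. To obtain the policy, run Lemma 2 at $(s,\hat V)$ for each $s$, repeating it the least odd number of times that is at least $\log(2S/\delta)$. Select the most frequent action. By the argument for (3), all selected actions are greedy with probability at least $1-\delta/2$. Every probe has conditional expected cost $O(\eta^{-2}A)$, which gives (4).

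For (b), use a $(4D)^{-8}$-reading of the state backup as the probe. It costs $O(\eta^{-2}\log(2D))$ requests, and $m_0=\tau(1+\log D)$. This gives (5). ■

The term $\log S$ enters only through the final union bounds. In particular, the guarantee (7) at a prescribed state does not depend on the size of the state space.

Theorem 1 bounds the total work, but a sweep waits for its slowest state. For policy evaluation, which is the step attacked in [1], the waiting can also be removed.

Let $m=\lceil100H\rceil$, $\theta=4/m\le1/25$ and $\beta=e^{-67}$. Each state holds an interval $[l(s),u(s)]$, initially $[-M,M]$, of width $w(s)=u(s)-l(s)$. In one iteration, every state simultaneously does the following. We omit the argument $s$ in the second step.

- **Reading:** Take $\beta$-readings $y_l$ and $y_u$ of $(\mathcal B^\mu l)(s)$ and $(\mathcal B^\mu u)(s)$.
- **Clipping:** Let $u'$ be the point of $[u-\theta w,\,u+8\theta w]$ nearest to $y_u$. Let $l'$ be the point of $[l-8\theta w,\,l+\theta w]$ nearest to $y_l$.

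Widths stay positive, since $w'\ge(1-2\theta)w$. An interval may lose the true value, but it can expand faster than it shrinks, and this allows it to recover.

**Theorem 2:** Let $p>1/2$, $0<\epsilon\le M/2$ and $0<\delta\le1/2$. After $\lceil m\log_2(2M/\epsilon)+\log_2(S/\delta)\rceil$ iterations, $\|(l+u)/2-V^\mu\|\le\epsilon$ with probability at least $1-\delta$, against every adversary. The number of rounds is deterministic and is

$$O\left(\eta^{-2}\left(H\log\frac M\epsilon+\log\frac S\delta\right)\right).$$

*Proof:* Fix $s$ and let $c=V^\mu(s)$. For an interval $X=[l,u]$ of width $w>0$, define

$$d=\max\{l-c,\ c-u,\ 0\},\qquad\Phi_s(X)=\max\{u-c,\ c-l,\ 4d^2/w\}.\tag{14}$$

Every point of $X$ is within $\Phi_s(X)$ of $c$, and $w\le2\Phi_s(X)$. As a function of $(l-c,u-c)$, the potential is convex and positively homogeneous on the half-plane $w>0$. Let $X_{s'}$ be the current interval of $s'$, and let $\bar X=[(\mathcal B^\mu l)(s),(\mathcal B^\mu u)(s)]$. Since $V^\mu$ is the fixed point of the affine map $\mathcal B^\mu$, convexity and homogeneity give

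$$\Phi_s(\bar X)\le q\sum_{s'}P_\mu(s,s')\,\Phi_{s'}(X_{s'}).\tag{15}$$

Write $\Phi$ and $\Phi'$ for the potential of $s$ before and after the iteration. Whatever the readings are, $d'\le d+\theta w$. Therefore

$$2d'/\sqrt w\le\sqrt\Phi+2\theta\sqrt{2\Phi}\le(1+3\theta)\sqrt\Phi,$$

and hence

$$4d'^2/w'\le(1+3\theta)^2(w/w')\,\Phi.\tag{16}$$

Each endpoint moves by at most $8\theta w\le16\theta\Phi$, and $(1+3\theta)^2/(1-2\theta)\le1+16\theta$. Thus we always have

$$\Phi'\le(1+16\theta)\Phi.\tag{17}$$

When both readings are correct, we claim that

$$\Phi'\le\max\{\Phi_s(\bar X),\ (1-\theta/2)\Phi\}.\tag{18}$$

For the first term of (14), note that $u'\le\max\{y_u,u-\theta w\}$ and $y_u-c\le\Phi_s(\bar X)$. If $u-c\le2w$, then $u-c-\theta w\le(1-\theta/2)(u-c)$. If $u-c>2w$, then $d=u-c-w$ exceeds both $w$ and $(u-c)/2$, so $\Phi\ge4d^2/w\ge2(u-c)$. In either case $u-c-\theta w\le(1-\theta/2)\Phi$. The second term is symmetric.

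For the third term, if $\bar X\subseteq[l',u']$, then $4d'^2/w'\le\Phi_s(\bar X)$. Otherwise one endpoint has moved outward by the full amount $8\theta w$, so $w'\ge(1+7\theta)w$. Since $(1+3\theta)^2\le(1+7\theta)(1-\theta/2)$ for $\theta\le1/25$, inequality (16) completes the proof of (18).

Let $\Psi_k=\max_s\mathbb E\,\Phi_s(X_s)^m$ after $k$ iterations. Given the past, a state has a wrong reading with probability at most $2\beta$. Combining (15), (17), (18) and Jensen's inequality,

$$\Psi_{k+1}\le\big(q^m+(1-\theta/2)^m+2\beta(1+16\theta)^m\big)\Psi_k\le\big(e^{-100}+e^{-2}+2e^{-3}\big)\Psi_k\le\Psi_k/2.$$

Also $\Psi_0\le(2M)^m$. The probability that some potential exceeds $\epsilon$ after $k$ iterations is therefore at most $S\,2^{-k}(2M/\epsilon)^m$, which is at most $\delta$ for the stated $k$. ■

Both theorems of [1] rest on a high-probability bound for the evaluation error, namely inequality (23) there. Theorem 2 supplies such a bound for the protected evaluation step whenever $p>1/2$, with no restriction on $Q$ and even if the states are attacked separately.

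## IV. Worst-Case Examples

In this section, attacks are independent across requests. Algorithms may be adaptive and randomized, and are assumed to terminate almost surely. For $p\in(1/2,1)$, let

$$\kappa=(2p-1)\log\frac p{1-p},$$

which is of order $\eta^2$ for $p\le3/4$. In analogy with [1], an adversary is *$Q$-bounded* if every answer $y$ to a state backup at $(s,V)$ satisfies $|y-V^*(s)|\le Q\|V-V^*\|$.

We first analyze a search problem. There are $N$ groups of $b\ge2$ cells each. Independently, each group has one uniformly placed *marked* cell with probability $\pi$, and has none otherwise. A *test* reports whether a chosen cell is marked, and the report is flipped independently with probability $1-p$. A *guess* is a set containing at most half of the cells of each group. It is *complete* if it contains all marked cells. No feedback is given on guesses. The proof below uses the device of revealing extra information from [4], [6].

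**Lemma 3:** Fix $p\in(1/2,1)$, and let $N^{-3/4}\le\pi\le N^{-1/4}$. A strategy with at most $Nb\log N/(400\kappa)$ tests and at most $N^2$ guesses makes a complete guess with probability $o(1)$ as $N\to\infty$. The bound is uniform in $b$, $\pi$ and the strategy.

*Proof:* Let $k_0=\lfloor\log N/(20\kappa)\rfloor$, and draw the sequence of reports of each cell in advance. Let $\Lambda_x$ be the likelihood ratio, marked against unmarked, of the reports seen so far for cell $x$. Given the status of $x$, the process $\log\Lambda_x$ is a random walk with steps $\pm\log(p/(1-p))$ and drift $\pm\kappa$. Call $x$ *atypical* if this walk leaves $[-\frac1{10}\log N,\frac1{10}\log N]$ within $k_0$ steps. By Kolmogorov's inequality, this has probability $O_p(1/\log N)$.

Consider an observer who sees the strategy's random seed and all its tests. A cell is *exposed*, meaning that its status is told to the observer, once it has been tested $k_0$ times or its walk has left the interval above. Exposure is determined by the reports, so the groups remain independent given the observer's information. In a group with no exposed mark, an unexposed cell $x$ is marked with conditional probability

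$$\frac{(\pi/b)\Lambda_x}{1-\pi+(\pi/b)\sum_{x'}\Lambda_{x'}}\ge\frac{\pi N^{-1/10}}{2b},\tag{19}$$

where the sum runs over the unexposed cells of the group.

When a guess is made, let $U$ count the unexposed cells that are outside the guess and lie in groups with no exposed mark. The observer knows $U$. If $U\ge Nb/8$, then by (19) the guess is complete with conditional probability at most

$$\exp(-\pi N^{9/10}/16)\le\exp(-N^{3/20}/16).$$

By Markov's inequality, with probability $1-o(1)$ at most $Nb/8$ cells are atypical and at most $Nb/8$ cells lie in groups with a mark. For large $N$, the budget allows at most $Nb/8$ cells to be tested $k_0$ times. Every guess omits at least $Nb/2$ cells, so on this event $U\ge Nb/8$ for every guess. The total probability is at most $o(1)+N^2\exp(-N^{3/20}/16)$. ■

**Theorem 3:** There is an absolute constant $c>0$ such that, for each $p\in(1/2,1)$, the following holds for all even $S\ge S_0(p)$, all $q\in(0,1)$ and all integers $1\le n\le\sqrt S$. Consider robust MDPs with $S$ states, $D\le S^2$, and rewards and optimal values in $[0,1]$. Suppose that an algorithm using state backups achieves $\|\hat V-V^*\|\le q^n/3$ with probability at least $2/3$, on every such instance and against every $3$-bounded adversary. Then its worst-case expected number of backups is at least

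$$c\,\kappa^{-1}\,nS\log S.$$

*Proof:* *The instance.* Partition the states into fixed pairs, and write $\bar x$ for the partner of $x$. Let $B_0=\{x_0\}$ for a fixed state $x_0$, and write $B_{<j}=B_0\cup\dots\cup B_{j-1}$. For $j=1,\dots,n$, select each pair disjoint from $B_{<j}$ independently with probability $\pi=S^{-2/3}$. Put a uniformly chosen member of each selected pair into $B_j$.

An action is a set of states, from which nature picks the next state. Every pair is an action at every state. Each state $s$ has one further action, which is $B_{<j}$ if $s\in B_j$ with $j\ge1$, and is the whole state space otherwise. List nature's choices with repetition so that every action has $S$ of them. Then $D=S(S/2+1)\le S^2$. The reward is $1$ at $x_0$ and $0$ elsewhere. With $h(V)=\max_x\min\{V(x),V(\bar x)\}$, the operator is

$$(\mathcal TV)(s)=\begin{cases}q\max\{h(V),\ \min_{B_{<j}}V\},&s\in B_j,\ j\ge1,\\ \mathbf 1\{s=x_0\}+q\,h(V),&\text{otherwise.}\end{cases}\tag{20}$$

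Its fixed point equals $1$ at $x_0$, equals $v_j:=q\min_{B_{<j}}V^*$ on $B_j$, and vanishes elsewhere. Indeed, this recursively defined vector is nonnegative and has a zero in every pair, so $h(V^*)=0$. Moreover, $v_1\ge\dots\ge v_n\ge q^n$.

*The adversary.* Say that $V$ *passes* $j$ if $V(x)>V(\bar x)$ for all $x\in B_1\cup\dots\cup B_j$. Order the requests sequentially, and append the output as a final free request. A request belongs to *stage* $j$ if $j$ is the least index in $\{1,\dots,n\}$ passed by neither its vector nor any earlier one.

For a request $(s,V)$ in stage $j$, some $x\in B_1\cup\dots\cup B_j$ has $V(x)\le V(\bar x)$, and hence $V(x)\le h(V)$. By (20), the correct answer at a state $s\notin B_{<j}$ is then

$$y_1=q\max\{h(V),\min_{B_{<j}}V\}\quad\text{if }s\in B_j,\qquad y_0=q\,h(V)\quad\text{otherwise.}$$

On each such request, the adversary exchanges $y_0$ and $y_1$ with probability $1-p$. It answers all other requests correctly.

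This adversary is $3$-bounded. The state $x$ shows that $\|V-V^*\|\ge v_j/2$. The numbers $y_0$ and $y_1$ are within $q\|V-V^*\|$ of $0$ and $v_j$, respectively, and $V^*(s)\in[0,v_j]$. Either answer is therefore within $(q+2)\|V-V^*\|$ of $V^*(s)$.

*The cost of a stage.* Fix $j$. Condition on $B_0,\dots,B_{j-1}$, on the algorithm's seed and on the answers in earlier stages. Those answers carry no further information about $B_j$. The expected number of selected pairs is at most $n\pi S/2\le S^{5/6}$. Thus, except with probability $o(1)$, the number $N$ of pairs disjoint from $B_{<j}$ lies in $[S/4,S/2]$.

Regard these pairs as groups and the members of $B_j$ as marked cells. Starting from its first request that passes $j-1$, the algorithm defines a search strategy. A request $(s,V)$ gives the guess $\{x:V(x)>V(\bar x)\}$. If $s$ lies in one of the $N$ pairs, the strategy tests $s$ and answers $y_1$ or $y_0$ according to the report. All other answers can be simulated from $B_0,\dots,B_{j-1}$. This reproduces the true run up to the first request that passes $j$, and the guess of that request is complete.

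Let $t=\lfloor S\log S/(1000\kappa)\rfloor$. For large $S$, a strategy with $t$ tests and $t+1$ guesses satisfies the assumptions of Lemma 3. Hence the probability that some request passes $j$ while stage $j$ has at most $t$ requests is $o(1)$, uniformly in $j$.

An accurate output passes $n$. Each stage therefore contains more than $t$ actual backups with probability at least $2/3-o(1)\ge1/2$. The expected total is at least $nt/2$, and this bound must hold for some fixed instance. ■

Take $q\ge1/2$, $H\le n\le\sqrt S$, $M=1$ and $\epsilon=q^n/3$, so that $n$ is of order $H\log(M/\epsilon)$. For $1/2<p\le3/4$, Theorem 3 then matches (5), with $D=S^2$ and $\delta=1/3$, up to an absolute constant. Value iteration with voting has the same cost, so it is optimal in this range. Since (20) is a monotone $q$-contraction, no argument based only on contraction and monotonicity can remove the logarithmic factor.

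**Theorem 4:** Consider MDPs with rewards in $[0,R]$.

(a) Let $p\in(1/2,1)$, $S\ge S_0(p)$, $A\ge2$ and $0<\delta\le1/4$. Suppose that an algorithm returns a policy $\hat\mu$ with $\|V^{\hat\mu}-V^*\|\le RH/2$ with probability at least $1-\delta$, for every MDP and adversary. Then its worst-case expected number of action backups is at least $c\,\kappa^{-1}SA\log(S/\delta)$, where $c>0$ is absolute.

(b) Let $p\le1/2$ and $A=1$. For every algorithm making at most $t$ backups, there are an MDP and a $3$-bounded adversary for which $\mathbb P\{\|\hat V-V^*\|<RH/2\}\le(t+1)2^{-S}$.

*Proof:* Let every state be absorbing under every action, with rewards in $\{0,R\}$. A backup returns $r_a(s)+qV(s)$, and an attack exchanges the two possible rewards. Each backup is thus a test of the cell $(s,a)$, which is marked if its reward is $R$.

(a) Take the states as groups, with $\pi=S^{-1/2}$. The returned policy is a guess, and it must be complete to be accurate. Lemma 3 gives a lower bound of order $\kappa^{-1}SA\log S$.

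For the dependence on $\delta$, let $\mathbb P_0$ refer to the MDP with all rewards zero. At least $SA/2$ cells $(s,a)$ satisfy $\mathbb P_0\{E\}\ge1/2$, where $E=\{\hat\mu(s)\ne a\}$. Fix such a cell, and let $\mathbb P_1$ refer to the MDP in which only this cell is marked. Then $\mathbb P_1\{E\}\le\delta$. The two MDPs differ only in the law of the tests of this cell, with Kullback–Leibler divergence $\kappa$ per test. If $N_{s,a}$ counts these tests, the change-of-measure inequality [21, Lemma 1] gives

$$\kappa\,\mathbb E_0N_{s,a}\ge\mathrm{kl}\big(\mathbb P_0\{E\},\mathbb P_1\{E\}\big)\ge\tfrac12\log\frac1{4\delta}.$$

Here $\mathrm{kl}$ is the binary divergence, which satisfies $\mathrm{kl}(x,y)\ge x\log(1/y)-\log2$. Summing over the cells and taking the larger of the two lower bounds proves (a).

(b) Draw the reward vector uniformly from $\{0,R\}^S$, so that $V^*=Hr$. Whenever the requested vector satisfies $\|V-V^*\|\ge RH/2$, the adversary exchanges the reward with probability $1/2$. Otherwise it answers correctly. A false answer differs from the correct one by $R\le2\|V-V^*\|$, so the adversary is $3$-bounded.

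Until a requested vector is at distance less than $RH/2$ from $V^*$, the run coincides with one whose answers are independent of $r$. Any vector is that close to at most one of the $2^S$ candidates for $V^*$. A union bound over the $t$ requests and the output completes the proof. ■

## V. Conclusion and Future Work

When each backup is clean with probability above $1/2$, a discounted MDP can be solved within a constant factor of the standard bound for value iteration, plus an additive logarithmic term. For policy evaluation the same holds for the number of parallel rounds. For large robust MDPs accessed through state backups, the logarithm necessarily multiplies the cost.

These results have limits. The constants are large and have not been optimized, so the advantage over voting is asymptotic. We also do not claim that the term $SAH\log(M/\epsilon)$ is necessary for MDPs. Open questions include extending Theorem 2 from policy evaluation to control, and deciding whether the factor $\log(2D)$ in (5) is needed for ordinary MDPs when the servers also perform the maximization.
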